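# Lower Bounds and Exact Algorithms for Hierarchical Tree Clustering with Few Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an ultrametric that is $\ell_1$-closest to given integer dissimilarities is fixed-parameter tractable with respect to the total change $k$. We ask whether $k$ can be replaced by the number of *outliers*, the elements one has to delete to obtain an ultrametric. This is known to be possible for flat clustering. For hierarchies whose depth is part of the input, we prove two lower bounds. First, the problem is W[1]-hard with respect to the number of outliers, even for polynomially bounded distances. Second, for distances encoded in binary, it is NP-hard even if each single level has at most three outliers and at most seven non-isolated critical cliques. Two algorithms delimit these bounds. The problem is polynomial-time solvable for every fixed total number of outliers, and it is fixed-parameter tractable with respect to the number of outliers and the depth together.

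## 1. Introduction

Exact algorithms for fitting a hierarchy to dissimilarity data rely on the data being almost hierarchical. Guo, Hartung, Komusiewicz, Niedermeier, and Uhlmann [11] measured this by the total amount $k$ by which the data must be changed, and gave a search tree algorithm and two problem kernels. However, a single badly measured element can make $k$ as large as the number of elements times the depth of the hierarchy.

Their two kernels suggest more robust measures. The first is analyzed through a small set of elements that meets all violations of the ultrametric condition. The second works with the critical cliques of each level. For flat clustering, either quantity can replace $k$ as the parameter. We show that, under standard complexity assumptions, neither can for deep hierarchies.

**Hierarchical Tree Clustering.** A *distance function* $D$ on a set $X$ assigns a value $D(u,v)\in\{1,\dots,M+1\}$ to each unordered pair of distinct elements. A *conflict* is a triple in which one distance exceeds both others, and $D$ is an *ultrametric* if it has no conflict. The problem $M$-Hierarchical Tree Clustering reads as follows.

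> **Input:** A distance function $D$ on $X$ and an integer $k$.
> **Question:** Does some ultrametric $U$ on $X$ satisfy $\|D-U\|_1\le k$?

We treat the depth $M$ as part of the input. For $1\le t\le M$, the *threshold graph* $G_t=(X,E_t)$ contains the pairs with $D(u,v)\le t$. A triple is a conflict exactly if it induces a path in some $G_t$. Thus $D$ is an ultrametric exactly if every $G_t$ is a *cluster graph*, that is, a disjoint union of cliques. The case $M=1$ is Cluster Editing.

**Definition 1.** *The* outlier number $c$ *is the least number of elements whose deletion turns $D$ into an ultrametric. The* local outlier number $c^*$ *is the maximum, over all $t$, of the least number of vertices whose deletion turns $G_t$ into a cluster graph.*

We have $c^*\le c\le Mc^*$. In a yes-instance also $c\le k$, since one may delete one element of each modified pair.

A *critical clique* of a graph is a maximal set of vertices with equal closed neighborhoods. It is *non-isolated* if it has a neighbor outside itself. In a yes-instance every $G_t$ has at most $4k$ non-isolated critical cliques (cf. [10]).

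**Related Work.** Guo et al. [11] obtained a search tree of size $O(3^k)$ and kernels with $O(k^2)$ and $O(Mk)$ elements. Cao and Chen [4] improved the running time and the kernel size. Ailon and Charikar [1] gave a factor-$(M+2)$ approximation, and constant factors are now known [5, 2]. There are also fixed-parameter algorithms and kernels for the variant that counts modified pairs [8, 3]. Sidiropoulos, Wang, and Wang [14] studied how to approximate the outlier number. In their problem the outliers are discarded, whereas here they have to be fitted too.

The closest earlier results concern $M=1$. Komusiewicz and Uhlmann [12] proved that Cluster Editing is fixed-parameter tractable with respect to $c$, which is then the cluster vertex deletion number. Guo [10] proved that an optimal flat clustering need not split any critical clique, so it suffices to try all partitions of the non-isolated ones. For some other parameters below $k$, hardness holds already for $M=1$ [13, 9]. To our knowledge, it was not known whether a hierarchy is harder than a single level for the parameters considered here. Our lower bounds do not use the Exponential Time Hypothesis; see [7] for its recent refutation and the consequences for Cluster Editing.

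**Our Results.** In Section 2 we show W[1]-hardness with respect to $c$, even if $M$ is polynomially bounded and all distances between non-outliers are equal. Hence the result of [12] does not extend to unbounded depth unless FPT = W[1].

Our main result, in Section 3, is NP-hardness for binary-encoded distances when $c^*\le3$ and every threshold graph has at most seven non-isolated critical cliques. In these instances each level can be solved by trying a constant number of partitions. All of the difficulty comes from the requirement that the partitions be nested.

Section 4 limits how far both statements can be strengthened. The problem is polynomial-time solvable for constant $c$ and any $M$, so the outliers in Section 3 must vary with the level unless P = NP. It is also fixed-parameter tractable with respect to $c^*+M$, so both lower bounds need unbounded depth.

**Basic Notation.** Let $n:=|X|$ and $[N]:=\{1,\dots,N\}$. We use the usual level-by-level view of the objective [1, 5]. An ultrametric $U$ corresponds to a *hierarchy* $\mathcal P=(P_1,\dots,P_M)$ of partitions of $X$ into *clusters*, each refining the next. Two elements share a cluster of $P_t$ exactly if $U(u,v)\le t$.

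Let $\sigma_t(u,v):=1$ if $\{u,v\}\in E_t$ and $\sigma_t(u,v):=-1$ otherwise. For disjoint sets let $\sigma_t(S,S'):=\sum_{u\in S,\,v\in S'}\sigma_t(u,v)$. The *gain* $g_t(P)$ of a partition is the sum of $\sigma_t(u,v)$ over all pairs that share a cluster. The gain of a hierarchy is $\sum_t g_t(P_t)$. Since
$$\|D-U\|_1=\sum_t|E_t|-\sum_t g_t(P_t),$$
the problem is equivalent to deciding whether a given gain can be reached. We often use that, if $P'$ is a coarsening of $P$, then
$$g_t(P')=g_t(P)+\sum\sigma_t(S,S'),\tag{1}$$
where the sum ranges over the unordered pairs of clusters of $P$ that lie in a common cluster of $P'$.

If consecutive threshold graphs coincide, we may use the best of their partitions for all of them. An instance is therefore equivalent to a *weighted sequence* of graphs $G_1\subseteq\dots\subseteq G_m$ with positive integer weights $w_t$, in which a hierarchy has gain $\sum_t w_tg_t(P_t)$. We may take $m\le\min\{M,n^2\}$. Conversely, a weighted sequence defines an instance: let $M:=\sum_t w_t$, and let $D(u,v)$ be one plus the total weight of the graphs that lack the edge $\{u,v\}$.

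**Fixed-Parameter Tractability and Hardness.** A problem is *fixed-parameter tractable* with respect to a parameter $p$ if, for some computable $f$, it can be solved in $f(p)$ times polynomial time. This is impossible for W[1]-hard problems unless FPT = W[1]. We use that deciding whether a graph has a clique on $r$ vertices is W[1]-hard with respect to $r$ [6].

## 2. A Simple Reduction from Clique

Let $H$ be a graph on $[N]$ with at least one edge, let $r\ge2$, and let $q:=\binom r2$. We encode the $i$th vertex of a clique by the level at which a certain four-element set joins a common cluster.

For each $i\in[r]$ create a *clock* $C_i=\{y_i^1,y_i^2,y_i^3,y_i^4\}$. For each pair $e=\{i,j\}\subseteq[r]$ with $i<j$ create a *selector* $z_e$ and a set $I_e$ of *items*. This set has one item $u$ for each ordered pair $(a,b)$ of adjacent vertices of $H$, and we put
$$h_i(u):=a,\qquad h_j(u):=b,\qquad \rho(u):=2(N+1-a)+2(N+1-b).$$
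Let $\Omega:=Nn^2$ and $M:=\Omega+N$. Note that $1\le\rho(u)\le\Omega$. The distances are as follows.

| Pair | Distance |
|---|---|
| two elements of one clock | $1$ |
| $z_e$ and $u\in I_e$ | $\rho(u)$ |
| $z_e$ and an element of $\{z_{e'}\}\cup I_{e'}$, where $e'\ne e$ | $\Omega+1$ |
| $z_e$ and $y_i^a$, where $a\le3$ or $i\notin e$ | $\Omega+1$ |
| $y_i^a$ and $y_j^b$, where $i\ne j$ and $a+b$ is even | $\Omega+1$ |
| $u\in I_e$ and $y_i^a$, where $i\in e$ and $a\le2$ | $\Omega+h_i(u)$ |
| all other pairs | $M+1$ |

**Lemma 1.** *The graph $H$ has a clique on $r$ vertices if and only if some hierarchy has gain at least $g^*:=6rM+q(\Omega+1)+Nq^2$.*

*Proof.* "$\Leftarrow$": Consider a hierarchy of gain at least $g^*$. For $t\le\Omega$, the components of $G_t$ are the clocks, stars centered at the selectors, and isolated items. Pairs from different components contribute at most $0$. A clock contributes at most $6$, and less if it is split. A star contributes at most $x-\binom x2\le1$, where $x$ is the number of its leaves in the cluster of its center. For $x=0$ this bound is $0$.

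Suppose that $P_\Omega$ splits a clock or separates some $z_e$ from all of $I_e$. Then so do all lower levels, and the total gain is at most $\Omega(6r+q-1)+N\binom n2<g^*$, a contradiction.

Hence we can choose an item $u_e\in I_e$ that shares a cluster of $P_\Omega$ with $z_e$, and we choose one with minimum $\rho(u_e)$. Below level $\rho(u_e)$, the cluster of $z_e$ contains no neighbor of $z_e$. The first $\Omega$ levels therefore have total gain at most
$$6r\Omega+\sum_e\bigl(\Omega+1-\rho(u_e)\bigr).\tag{2}$$

Every higher level coarsens the partition into the clocks, the pairs $\Gamma_e:=\{z_e,u_e\}$, and the remaining single items. On level $t=\Omega+\tau$ with $\tau\in[N]$, this partition has gain $6r+q$, and
$$\sigma_t(\Gamma_e,\Gamma_{e'})=2,\qquad\sigma_t(C_i,C_j)=0,\qquad
\sigma_t(\Gamma_e,C_i)=\begin{cases}0&i\notin e,\\-2&i\in e,\ \tau<h_i(u_e),\\2&i\in e,\ \tau\ge h_i(u_e).\end{cases}$$
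A remaining item is adjacent to at most half of any other part, so all values involving it are at most $0$. Summing the positive values in (1), the last $N$ levels have total gain at most
$$N\bigl(6r+q+q(q-1)\bigr)+\sum_e\rho(u_e).\tag{3}$$

The bounds (2) and (3) add up to $g^*$, so both are attained. Thus, on each of the last $N$ levels, parts with a positive value share a cluster and parts with a negative value do not. In particular all $\Gamma_e$ lie in one cluster. For every $e$ and $i\in e$, the clock $C_i$ belongs to that cluster exactly when $\tau\ge h_i(u_e)$. Consequently $h_i(u_e)$ is a vertex $x_i$ that does not depend on $e$. The item $u_{\{i,j\}}$ shows that $x_i$ and $x_j$ are adjacent.

"$\Rightarrow$": Given a clique $x_1,\dots,x_r$, let $u_e\in I_e$ be the item with $h_i(u_e)=x_i$ for both $i\in e$. Keep each clock together from level $1$ on, and join $u_e$ to $z_e$ on level $\rho(u_e)$. Merge all these pairs on level $\Omega+1$, and add $C_i$ to their cluster on level $\Omega+x_i$. Leave the other items single. This hierarchy attains (2) and (3). □

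Any two items have distance $M+1$. Deleting the clocks and selectors thus leaves an ultrametric, and $c\le4r+q$. We obtain the following.

**Theorem 1.** *With $M$ part of the input, $M$-Hierarchical Tree Clustering is W[1]-hard with respect to the outlier number. This holds even if $M$ is polynomial in $n$ and the parameter is the size of a given set outside of which all distances equal $M+1$.*

## 3. Three Outliers per Level

We now reduce from Independent Set. The construction grows a cluster $L$ that contains equally many elements of two mutually non-adjacent cliques $A$ and $V$. Their effects on a new member of either clique cancel, so two outliers in $L$ suffice to attract it. In this way $L$ becomes arbitrarily large and records which elements of $V$ have joined it. A third outlier, which varies with the level, reads this record.

**The Construction.** Let $H$ be a graph on $[N]$ and let $s:=N+1$. The $n=6N+4$ elements are $z$, $z'$, the elements $b_1,\dots,b_{2s+N}$, and $a_j,u_j,v_j$ for $j\in[N]$. For $0\le j\le N$ put
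$$Z:=\{z,z'\},\quad A_j:=\{a_i: i\le j\},\quad V_j:=\{u_i,v_i:i\le j\},\quad B_j:=\{b_i:i\le 2s+j\}.$$
Let $F_j$ be the graph on $X$ whose edges are those of the three cliques $A_j\cup Z$, $Z\cup V_j$, and $V_j\cup B_j$. For $j\in[N]$ we obtain three further graphs, each by adding edges to $F_{j-1}$.

- In $F_j^0$, the element $u_j$ is joined to $Z$ and to $V_{j-1}\setminus\{u_i:\{i,j\}\in E(H)\}$.
- In $F_j^1$, the element $u_j$ is joined to $Z\cup V_{j-1}\cup\{b_1,\dots,b_s\}$.
- In $F_j^2$, the element $u_j$ is joined to $Z\cup V_{j-1}\cup B_{j-1}$, and $v_j$ is joined to $Z\cup V_{j-1}\cup\{b_1,\dots,b_{s+1}\}$.

We have $F_{j-1}\subseteq F_j^0\subseteq F_j^1\subseteq F_j^2\subseteq F_j$, so these $4N+1$ graphs form a nested sequence. With $\Lambda:=n^3$ and $\mu_j:=s+j-2\ge1$, we assign the following weights.

| Graph | $F_j^0$ | $F_j^1$ | $F_j^2$ | $F_j$ |
|---|---|---|---|---|
| Weight | $1$ | $\mu_j\Lambda^{2N+2-2j}$ | $\Lambda^{2N+2-2j}$ | $\Lambda^{2N+1-2j}$ |

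All weights have $O(n\log n)$ bits.

**Lemma 2.** *Every graph of the sequence has at most seven non-isolated critical cliques and becomes a cluster graph after deleting at most three vertices.*

*Proof.* In $F_j$, each of the sets $A_j,Z,V_j,B_j$ consists of vertices with equal closed neighborhoods, and all other vertices are isolated. Each of $F_j^0,F_j^1,F_j^2$ divides at most one of the four sets of $F_{j-1}$ in two and has at most two additional non-isolated vertices. This gives the bound of seven.

Delete $z$ and $z'$ from every graph. In addition, delete $u_j$ from $F_j^0$ and $F_j^1$, and $v_j$ from $F_j^2$. Apart from isolated vertices, at most two components remain, and both are cliques. □

**Balanced Partitions.** Call a partition *$j$-balanced* if it consists of the two clusters
$$L=Z\cup A_j\cup V',\qquad R=B_j\cup(V_j\setminus V')$$
and singletons, where $V'\subseteq V_j$ contains exactly one of $u_i,v_i$ for each $i\le j$. The elements of $V_j$ are interchangeable in $F_j$, so all $j$-balanced partitions have the same gain $\gamma_j$ in $F_j$.

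The next lemma says that a balanced partition has exactly two best continuations, whatever the earlier choices were.

**Lemma 3.** *Let $P$ be $(j-1)$-balanced with clusters $L$ and $R$.*

*(a) Let $P^1$ coarsen $P$ and let $P^2$ coarsen $P^1$. Write $\gamma_{j-1}+\delta_i$ for the gain of $P^i$ in $F_j^i$. Then*
$$\mu_j\delta_1+\delta_2\le2\mu_j+4.$$
*If equality holds, then $P^2$ arises from $P$ by adding one of $u_j,v_j$ to $L$ and the other to $R$. Both of these choices achieve equality when $P^1$ adds only $u_j$.*

*(b) For either such $P^2$, its unique coarsening of maximum gain in $F_j$ is the $j$-balanced partition obtained by also adding $a_j$ to $L$ and $b_{2s+j}$ to $R$.*

*Proof.* Put $r:=j-1$, so $s-r\ge2$. Each of $L$ and $R$ contains $r$ elements of $V_{j-1}$, and $|R|=2s+2r=2\mu_j+2$.

(a) An element of $R\cap V_{j-1}$ contributes $2$ to $\sigma(L,R)$, and an element of $B_{j-1}$ contributes $-2$. Hence $\sigma(L,R)=2r-2(2s+r)=-4s$ in both graphs. Counting neighbors gives the remaining values of $\sigma$.

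| | $u_j,L$ | $u_j,R$ | $v_j,L$ | $v_j,R$ | $u_j,v_j$ |
|---|---|---|---|---|---|
| $F_j^1$ | $2$ | $0$ | $<0$ | $<0$ | $-1$ |
| $F_j^2$ | $2$ | $2s+2r$ | $2$ | $2$ | $-1$ |

Every other cluster of $P$ is an isolated vertex in both graphs, so all its values are negative. By (1), we always have $\delta_1\le2$. Moreover $\delta_1\le0$ unless $u_j$ is with $L$ in $P^1$, and hence in $P^2$.

If $P^2$ merges $L$ and $R$, then $\delta_2\le-4s+(2s+2r)+6\le2$, and the inequality is strict. Otherwise we distinguish three cases for $P^2$.

*Case 1: $u_j$ is with $L$.* Adding $v_j$ to this cluster is worth $1$, and adding it to $R$ is worth $2$. Thus $\mu_j\delta_1+\delta_2\le2\mu_j+4$, and equality requires $v_j$ to be with $R$.

*Case 2: $u_j$ is with $R$.* Adding $v_j$ to this cluster is worth $1$, and adding it to $L$ is worth $2$. Thus $\mu_j\delta_1+\delta_2\le|R|+2=2\mu_j+4$, and equality requires $v_j$ to be with $L$.

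*Case 3: $u_j$ is with neither.* Then $\mu_j\delta_1+\delta_2\le2$.

Equality also requires the isolated vertices to stay single. By the table, both stated choices attain the bound.

(b) Let $L'$ and $R'$ be the enlarged clusters, and let $b:=b_{2s+j}$. In $F_j$ we have
$$\sigma(L',R')=3(r+1)-(2s+r)=3-2(s-r)<0,$$
$$\sigma(a_j,L')=1,\qquad\sigma(b,R')=|R'|,\qquad\sigma(b,L')=-1.$$
No other pair of clusters of $P^2$ is connected by an edge. So the two stated additions have positive value and all other pairs have negative value. The claim follows from (1). □

**Theorem 2.** *With $M$ part of the input and distances encoded in binary, $M$-Hierarchical Tree Clustering is NP-hard even if $c^*\le3$ and every threshold graph has at most seven non-isolated critical cliques.*

*Proof.* The instance can be built in polynomial time, and it satisfies the restrictions by Lemma 2. We show that its maximum gain determines the independence number $\alpha(H)$.

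Associate scores $x_0,\dots,x_{2N+1}$ with a hierarchy, using unweighted gains:

- $x_{2j}$ is the gain in $F_j$, for $0\le j\le N$;
- $x_{2j-1}$ is $\mu_j$ times the gain in $F_j^1$ plus the gain in $F_j^2$, for $j\in[N]$;
- $x_{2N+1}$ is the total gain in $F_1^0,\dots,F_N^0$.

The gain of the hierarchy is $\sum_i\Lambda^{2N+1-i}x_i$. Each score is an integer of absolute value less than $\Lambda/2$. Therefore an optimal hierarchy maximizes the score vector lexicographically.

For an independent set $I$ of $H$, define a hierarchy $\mathcal P(I)$ as follows. Start with the $0$-balanced partition. For $j\in I$, add $u_j$ to $L$ in $F_j^0$ and $v_j$ to $R$ in $F_j^2$. For $j\notin I$, add $u_j$ to $R$ in $F_j^1$ and $v_j$ to $L$ in $F_j^2$. In $F_j$, add $a_j$ to $L$ and $b_{2s+j}$ to $R$.

This hierarchy attains all maxima in Lemma 3, so its scores $x_0,\dots,x_{2N}$ do not depend on $I$. To determine the last score, note that for the clusters $L,R$ of any $(j-1)$-balanced partition, we have in $F_j^0$
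$$\sigma(u_j,L)=2-2\,\bigl|\{i<j:\{i,j\}\in E(H),\ u_i\in L\}\bigr|,\qquad\sigma(u_j,R)<0.\tag{4}$$
Hence the last score of $\mathcal P(I)$ is $\sum_{j=1}^N\gamma_{j-1}+2|I|$. Its gain is $g_\emptyset+2|I|$, where $g_\emptyset$ is the gain of $\mathcal P(\emptyset)$.

Now consider an optimal hierarchy. Since $F_0$ is a cluster graph, only the $0$-balanced partition maximizes $x_0$. Suppose that the scores up to $x_{2j-2}$ equal those of $\mathcal P(\emptyset)$ and that the partition in $F_{j-1}$ is balanced. By Lemma 3(a) and lexicographic maximality, $x_{2j-1}$ also equals that of $\mathcal P(\emptyset)$, and the partition in $F_j^2$ has the stated form. By Lemma 3(b), the same holds for $x_{2j}$, and the partition in $F_j$ is balanced. By induction, all this holds for every $j$.

The partition in $F_j^0$ lies between those in $F_{j-1}$ and $F_j^2$, and $v_j$ is isolated in $F_j^0$. By (4), its gain is at most $\gamma_{j-1}+2$. It exceeds $\gamma_{j-1}$ only if $u_j$ joins $L$ and $L$ contains no $u_i$ with $i<j$ and $\{i,j\}\in E(H)$. The indices $j$ with this property form an independent set.

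The maximum gain is therefore exactly $g_\emptyset+2\alpha(H)$, and $g_\emptyset$ is computable in polynomial time. □

## 4. Algorithmic Results

We work with a weighted sequence $G_1,\dots,G_m$. Branching on conflicts finds a set $Z$ of $c$ outliers in $3^cn^{O(1)}$ steps. Assume $c\ge1$ and let $Y:=X\setminus Z$. The components of $G_t[Y]$ are cliques, which we call *$t$-classes*. We add two levels of weight zero. On level $0$, all clusters and classes are singletons. On level $m+1$, the only cluster is $X$ and the only class is $Y$.

An optimal hierarchy may disagree with the classes, as the instances of Section 2 show. Both algorithms rest on limiting this disagreement.

**The Structure of Optimal Hierarchies.** Let $T$ be a hierarchy on $Z$. Its *nodes* are the pairs $p=(t,Q)$, where $1\le t\le m+1$ and $Q$ is a cluster of $T$ on level $t$. They form a rooted tree with at most $cm+1$ nodes.

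A *labeling* $\lambda$ maps each $v\in Y$ to a node, whose level we denote by $\ell(v)$. The *position* of $v$ on level $t$ is $\lambda(v)$ if $t\le\ell(v)$, and otherwise the ancestor of $\lambda(v)$ on level $t$. We define a hierarchy $\mathcal P(T,\lambda)$ with two kinds of clusters on level $t$.

- Each node $p=(t,Q)$ gives an *anchored* cluster $S_p$, which consists of $Q$ and the elements at position $p$.
- The elements with $\ell(v)>t$ form *free* clusters. Two of them are together exactly if they have the same label and the same $t$-class.

**Lemma 4.** *Some optimal hierarchy has the form $\mathcal P(T,\lambda)$.*

*Proof.* Take an optimal hierarchy and let $T$ be its restriction to $Z$. Label $v$ by $(t,S\cap Z)$, where $t$ is the first level on which the cluster $S$ of $v$ meets $Z$. Passing to $\mathcal P(T,\lambda)$ preserves all clusters that meet $Z$. Outside these clusters, elements with different labels are separated in both hierarchies. Elements with equal labels are now together exactly when they are adjacent, which is best possible. □

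Fix an optimal hierarchy $\mathcal P(T,\lambda)=(P_t)_t$. Call a $t$-class *touched* if it meets an anchored cluster of $P_t$. Part (b) of the next lemma is a hierarchical relative of the fact that critical cliques need not be split [10].

**Lemma 5.** *Let $1\le t\le m+1$.*

*(a) At most $2c$ of the $t$-classes are touched.*

*(b) Let $K$ be a $t$-class and $W:=\{v\in K:\ell(v)\ge t\}$. If $|W|>2c$, then $\lambda$ is constant on $W$.*

*Proof.* Both claims are trivial for $t=m+1$, so let $t\le m$.

(a) We show by induction that an anchored cluster $S\in P_t$ with $S\cap Z=Q$ meets at most $2|Q|$ of the $t$-classes.

First suppose that for some $t$-class $K$, the set $A:=S\cap K$ is nonempty and all its labels have level $t$. Then $A$ is a union of clusters of $P_{t-1}$, so we may split it off from $S$ on level $t$ alone. Optimality gives
$$0\le\sigma_t(A,S\setminus A)\le|A|\bigl(|Q|-|(S\cap Y)\setminus K|\bigr).$$
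Hence $S$ meets at most $|Q|+1\le2|Q|$ classes.

Otherwise, every class that meets $S$ meets an anchored cluster of $P_{t-1}$ inside $S$. For $t=1$ there is then no such class. For $t>1$ we add up the inductive bounds for those clusters.

(b) For $u,v\in W$, let $\mathrm{sep}(u,v)$ be the total weight of the levels $t'\ge t$ on which they are separated. Let $\Delta$ be the sum of these values over all unordered pairs in $W$. Suppose that $\lambda$ is not constant on $W$. Then $\Delta>0$, since elements of $W$ with different labels are separated on level $t$.

Choose $u\in W$ uniformly at random and give every element of $W$ the label $\lambda(u)$. Three kinds of pairs are affected.

*Pairs inside $W$* are now together exactly on the levels where they are adjacent. Their gain increases by at least $\Delta$.

*Pairs between $W$ and $Y\setminus W$* are separated below level $t$, both before and after the change. From level $t$ on, all elements of $W$ lie in one class. Hence the total gain between $v\in W$ and $Y\setminus W$ is a function of the label of $v$, and this function is the same for all $v$. The expected change of the sum over $W$ is therefore zero.

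*Pairs between $v\in W$ and $Z$* change only on the levels counted by $\mathrm{sep}(u,v)$. They lose at most $c\cdot\mathrm{sep}(u,v)$. Summed over $v$, the expected loss is at most $2c\Delta/|W|$.

For $|W|>2c$ the expected total change is positive, which contradicts optimality. □

**A Constant Number of Outliers.** By Lemma 5, a sweep through the levels has to remember only $O(c^2)$ counters.

**Theorem 3.** *A closest ultrametric can be found in $n^{O(c^2)}$ times polynomial time, even if the distances are encoded in binary.*

*Proof.* Try all of the at most $(m+1)^{c^2}$ hierarchies $T$ on $Z$. For each, we build a labeling in steps $t=1,\dots,m+1$, starting with $Y_0:=\emptyset$.

In step $t$, choose at most $2c$ *open* $t$-classes whose union $Y_t$ contains $Y_{t-1}$. We require $Y_{m+1}=Y$. Give the *new* elements $Y_t\setminus Y_{t-1}$ labels of level at least $t$. If an open class has more than $2c$ new elements, they must receive a common label.

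The *state* after step $t$ lists the open classes and, for each of them, how many of its elements occupy each position on level $t$. Discard a state if some class occupies more than $3c$ positions. A state and the choices of the next step determine the next state. Each step has $n^{O(c^2)}$ states and $n^{O(c^2)}$ choices.

We charge to step $t$ the weighted gain of

1. the pairs between a new element and $Z$, on all levels;
2. the pairs of new elements, on the levels below $t$; and
3. the pairs inside $Y_t$, on level $t$.

The first two amounts follow from the new labels, and the third follows from the new state.

Apart from the pairs inside $Z$, whose gain is fixed by $T$, only one kind of contribution is not charged. It is that of an element $v$ that is new in step $t$ and an element $u\in Y_{t-1}$, on a level below $t$. On such a level, $v$ lies in a free cluster and $u$ lies in a different class, so the contribution is zero. Thus the charges add up to the gain of the resulting hierarchy, up to the constant given by $T$. A best labeling of this kind is found by a longest-path computation in the acyclic graph of states.

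It remains to see that the optimal labeling arises in this way. Open exactly the touched classes, as Lemma 5(a) permits. The new elements of step $t$ lie in untouched $(t-1)$-classes, so their labels have level at least $t$. By Lemma 5(b), they obey the common-label rule. Finally, a class occupies at most $c$ positions of level $t$ and, again by Lemma 5(b), at most $2c$ higher ones. □

**Bounded Depth.** When there are few levels, large clusters and large classes nearly coincide.

**Lemma 6.** *Let $\beta:=3\cdot7^mc$ and $1\le t\le m$.*

*(a) All but at most $\beta/3$ elements of any cluster of $P_t$ lie in one $t$-class.*

*(b) For each $t$-class, at most one cluster of $P_t$ contains more than $\beta$ of its elements.*

*Proof.* (a) For $S\in P_t$ let $f_t(S):=|S|-\max_K|S\cap K|$, where $K$ ranges over the $t$-classes. On level $0$ these numbers sum to $c$. We show that their sum grows by a factor of at most $7$ per level.

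Let $S\in P_t$. In each cluster $S_0\subseteq S$ of $P_{t-1}$, mark $f_{t-1}(S_0)$ elements so that the unmarked ones lie in one $(t-1)$-class. Let $f$ be the number of marked elements of $S$. Divide the $t$-classes into two groups in any way, and let $x$ and $y$ count the unmarked elements of $S$ in the two groups. We claim that $\min\{x,y\}\le2f$.

Suppose not. The grouping splits $S$ into two unions $S',S''$ of clusters of $P_{t-1}$, where fully marked clusters are assigned arbitrarily. If these sets contain $f'$ and $f''$ marked elements, then
$$\sigma_t(S',S'')\le-xy+xf''+yf'+f'f''=2f'f''-(x-f')(y-f'')<2f'f''-f^2\le0.$$
Splitting $S$ on level $t$ would increase the gain, which proves the claim.

If one class contains more than $2f$ unmarked elements of $S$, then by the claim the others together contain at most $2f$. Otherwise there are at most $6f$ unmarked elements. Indeed, if there were more, we could collect classes until their count first exceeds $2f$. This count would be at most $4f$, and more than $2f$ would remain. In both cases $f_t(S)\le7f$.

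(b) Take a counterexample with $t$ maximal, say clusters $S',S''$ with $x,y>\beta$ elements of a class $K$. They lie in one cluster of $P_{t+1}$, either by maximality or because $t=m$. By (a), they have $f',f''\le\beta/3$ elements outside $K$. Hence
$$\sigma_t(S',S'')\ge(x-f')(y-f'')-2f'f''>0,$$
and merging them on level $t$ increases the gain. □

**Theorem 4.** *$M$-Hierarchical Tree Clustering is fixed-parameter tractable with respect to $c^*+m$, where $m\le M$ is the number of distinct threshold graphs.*

*Proof.* Since $c\le mc^*$, we may use the parameter $c+m$. Guess $T$, and guess a number $\varphi_p\in\{0,\dots,\beta\}$ for each node $p$ of level at most $m$. A *candidate* consists of a labeling and, for each such $p$, a *home* class $K_p$ on the level of $p$. We require that the conclusion of Lemma 6(b) holds and that $|(S_p\cap Y)\setminus K_p|=\varphi_p$ for all $p$. By Lemma 6, some guess has a candidate that describes an optimal hierarchy.

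The gain inside $Z$ is fixed by $T$. The gain between $v\in Y$ and $Z$ depends only on $v$ and its label. The gain inside $Y$ on level $t$ is $w_t$ times the sum, over all $t$-classes $K$, of
$$\sum_{\text{free }S\subseteq K}\binom{|S|}2+2\sum_p\binom{|S_p\cap K|}2-\sum_{p:\,K_p=K}\binom{|S_p\cap K|+\varphi_p}2,\tag{5}$$
where $S$ and $p$ range over level $t$. This holds because the gain inside $S_p\cap Y$ is twice its number of edges minus its number of pairs.

Each intersection size of $K$ with a cluster is a sum of label counts $|K\cap\lambda^{-1}(p')|$. It suffices to know these counts truncated at $\beta+1$. They reveal which intersections exceed $\beta$ and give all others exactly. At most one intersection may exceed $\beta$, and its size then follows from $|K|$.

We now use dynamic programming on the tree of classes. The *signature* of a partial candidate for the subtree of a class $K$ consists of

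- the truncated label counts in $K$, and
- for each node $p$ of level at most $m$ and not above the level of $K$, a bit saying whether $K_p$ has been chosen in this subtree, and the number of elements of $S_p\cap K$ outside $K_p$.

For each signature we store the maximum gain collected in the subtree. At a leaf we try all labels and collect the gain with $Z$. At an inner class $K$ we combine the children one at a time, adding signatures and gains and truncating the label counts. If $K$ has level $t\le m$, we then choose the nodes of level $t$ that have home $K$, set their entries, and collect $w_t$ times (5).

We discard an entry if it chooses a home twice, has more than $\beta$ elements outside a home, or violates Lemma 6(b). At the root we require that every home has been chosen and that the numbers outside the homes equal the $\varphi_p$. This yields a best candidate for the guess. The numbers of guesses and of signatures depend only on $c$ and $m$, and there are at most $n(m+2)$ classes. □

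## 5. Conclusion

With respect to the total change $k$, hierarchical clustering behaves much like Cluster Editing. With respect to outliers, this remains true for bounded depth. For unbounded depth the problem is polynomial for each fixed outlier number but W[1]-hard. With binary-encoded distances, three outliers per level already make it NP-hard.

Several questions remain. We do not know the complexity for $c^*\in\{1,2\}$, or the smallest number of critical cliques for which Theorem 2 holds. Its proof uses exponentially large distances, so the case of constant $c^*$ and polynomially bounded $M$ is also open. Finally, Theorems 3 and 4 are classification results. Reducing the exponent in Theorem 3 to $O(c)$ would be a first step towards practical use.
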